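# Unravelling a Hidden Sequence of Quantum Interactions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A many-body quantum process has a short description when it arises from a sequence of interactions linked by a small memory. Efficient tomography exploits this description, but it must be told the order of the sequence. Here we remove this requirement. For every fixed $\chi$, we give a polynomial-time quantum algorithm that learns any state promised only to be a matrix product state of bond dimension $\chi$ in some unknown ordering of its sites. The algorithm returns an ordering and an approximating matrix product state of polynomial bond dimension. It needs no faithfulness, gap or genericity assumption. As a consequence, the Choi state of every quantum comb with bounded interaction size, memory and information loss can be reconstructed in polynomial time, without knowing which systems take part in which interaction. The main ingredient is a procedure that removes the error accumulated through earlier decisions about the structure.

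## I. Introduction

An atom emitting photons and a small register meeting a stream of particles both generate large systems one step at a time. If the order of the steps is known, the result can be written as a tensor network and learned efficiently [3]. The labels seen by an experimenter, however, need not reveal that order.

Bai, Wu, Zhu, Hayashi and Chiribella [1] introduced causal unravelling to recover such sequences from a black box, and proposed it as a first step towards tomography. Two obstacles remain on that route. First, their exact guarantee requires every tested correlation to vanish or exceed a threshold. Their approximate guarantee, which covers interactions with several inputs and outputs, assumes instead that marginals have approximately low rank in the order that the algorithm itself returns. Second, a valid causal order need not have a small memory. If the interactions only emit Bell pairs, every order of the outputs is causal, but a typical order has exponential bond dimension. Tomography needs an order of small memory, and the natural promise is only that one exists.

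For classical distributions, a tree of observed variables can be found efficiently [4], but that method does not cover hidden memories. For tensors, finding the order of least bond dimension is NP-hard when the bond dimension is unbounded, and the worst-case algorithm of Ref. [5] takes exponential time.

For quantum states, the learners of Refs. [3,6–8] take the geometry as an input. Caro, McHugh and Strelchuk pose its recovery from copies as an open problem, and note that it arises already for matrix product states [8, Sec. 1.4]. The hidden cut algorithm [9] finds cuts with no entanglement. Cohen [10] recovers a tree under a gap assumption: every wrong merge of a few clusters must be far from low rank. This makes the tree unique and excludes, for example, GHZ states, W states and chains with arbitrarily weak links. We know of no previous polynomial-time algorithm without such an assumption, even for bond dimension two.

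This paper gives such an algorithm for every fixed bond dimension. It has the following features:

1. Its sample complexity and running time are polynomial in the number of systems, their dimension and the inverse error.
2. Correlations may have any strength, and the hidden order need not be unique.
3. It extends to processes whose interactions have unknown and unequal numbers of inputs and outputs.

Several ideas are adapted from earlier work. Labelling a cut by a few elements on each side is a technique from branch-width algorithms [11], and our anchor lemma is a quantitative relative of rank concentration [12]. The cycle of extending, trimming and reducing error resembles the ground-state algorithm of Ref. [13]. We also use dynamic programming over nets [14], monogamy through successive measurements [15], and a recursion over overlapping regions like that used for spectral gaps [16].

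The Results state the algorithm and its guarantees. The Discussion covers applications and limitations, and the Methods describe the measurements and the error-removal procedure. All proofs are in the Supplementary Notes.

## II. Results

**Problem formulation.** We receive copies of a unit vector $\psi$ on sites $[n]=\{1,\dots,n\}$, each of dimension at most $d$.

**Assumption 1.** In some ordering of the sites, every prefix has Schmidt rank at most $\chi$ against its complement.

Equivalently, $\psi$ is a matrix product state (MPS) of bond dimension $\chi$ in that ordering. In the analysis we number the sites in the hidden order. An *interval* is a set $(a,b]=\{a+1,\dots,b\}$, possibly empty, and the *cut* $a$ separates $(0,a]$ from the rest. Every interval has Schmidt rank at most $R:=\chi^2$.

If a vector $\varphi$ has Schmidt coefficients $\sigma_1\ge\sigma_2\ge\cdots$ across a set $S$, we define its *tails* by

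$$t_r(S;\varphi):=\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2},\qquad t_r(S):=t_r(S;\psi).$$

Constants and degrees of polynomials depend only on $\chi$. We write $x\lesssim y$ if $x\le n^Cy$ for a constant $C$. We assume that $\chi\ge2$ and that $n$ exceeds a suitable constant, adding sites in the state $|0\rangle$ if necessary.

**Efficient unravelling of a hidden order.** Without a gap, the true intervals cannot be identified, because exponentially many sets may look equally good. We therefore store families of candidates implicitly.

**Definition 1.** A *$(K,\delta)$-chain* is a sequence $\emptyset=L_0\subset\dots\subset L_m=[n]$ with $t_K(L_i)\le\delta$ for all $i$. Its *blocks* are the sets $L_i\setminus L_{i-1}$. It *resolves* a set $U$ if $U$ is a union of blocks. A list of chains resolves $U$ if one of its members does.

The algorithm uses three operations on chains. Fix the constant $K:=(2R)^{9^{\chi+1}}$.

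**Proposition 1 (merge).** For $K'\le K$, two $(K',\delta)$-chains can be combined efficiently into a $(K'^3,O(\delta))$-chain whose blocks refine the blocks of both.

We write $\mathcal L*\mathcal L'$ for the list of all pairwise merges. If $\mathcal L$ resolves $U$ and $\mathcal L'$ resolves $U'$, then $\mathcal L*\mathcal L'$ resolves $U\cup U'$.

**Proposition 2 (search).** Given a $(K,\delta)$-chain and sets $X,Y,S$, one can compute in time $\mathrm{poly}(n,1/\delta,\log d)$ a family of sets containing $X$ and avoiding $Y$, with the following property. For every resolved set $T_0$ containing $X$ and avoiding $Y$, some member $T$ satisfies

$$|T\cap S|=|T_0\cap S|,\qquad t_l(T)=O\big(t_l(T_0)+n\delta\big)\quad(0\le l\le R).$$

Merging increases the rank, the error and the length of the list. Even a polynomial loss per merge would be fatal after $\log n$ rounds. The third operation restores all three quantities.

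**Proposition 3 (reset).** There is a constant $c\ge1$ such that the following holds for $0<\delta\le n^{-c}$. Given a list $\mathcal L$ of $(K,n\delta)$-chains, a procedure $\mathrm{Reset}_\delta$ runs in time $\mathrm{poly}(n,1/\delta,\log d,|\mathcal L|)$ and returns at most $(n\log(1/\delta))^{O(1)}$ chains, each a $(2R,\delta)$-chain. Suppose that $\mathcal L$ resolves $(a,b]$, and that neither cut $a$ nor cut $b$ has a Schmidt coefficient in the window $(n^{-c}\delta,\,n^c\delta)$. Then the output also resolves $(a,b]$.

The window condition imposes no assumption on the state. A cut has at most $\chi$ nonzero Schmidt coefficients, so it satisfies the condition for at least one of any $\chi+1$ disjoint windows. The algorithm crosses a stretch where one window is occupied by using the finer windows.

> **Algorithm 1. Unravelling a hidden order**
>
> 1. Set $\delta_1=\varepsilon n^{-C}$ for a large constant $C$, and $\delta_{j+1}=n^{-2c}\delta_j$.
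> 2. Let $\mathcal L_{\chi+2}$ consist of the chains $\emptyset\subset\{u\}\subset[n]$, for $u\in[n]$.
> 3. For $j=\chi+1,\dots,1$:
>    - Let $\mathcal G$ consist of the trivial chain $\emptyset\subset[n]$.
>    - Repeat $n$ times: $\mathcal G\leftarrow\mathrm{Reset}_{\delta_j}(\mathcal G*\mathcal L_{j+1})$.
>    - Set $\mathcal L_j=\mathcal L_{j+1}*\mathcal G*\mathcal L_{j+1}$.
> 4. Order the sites recursively, starting from $S=[n]$. If $|S|\ge2$, search the chains of $\mathcal L_1$ for a set $T$ with $|T\cap S|=\lfloor|S|/2\rfloor$ and $t_\chi(T)\le n^3\delta_1$. Place $S\cap T$ before $S\setminus T$ and recurse on both.
> 5. Perform sequential MPS tomography in the resulting order.

**Theorem 1.** Under Assumption 1, for any $\varepsilon,\kappa\in(0,1/2)$, Algorithm 1 has the following properties:

1. With probability at least $1-\kappa$, it outputs an ordering and the tensors of an MPS $\hat\psi$ in that ordering, with $\big\||\hat\psi\rangle\langle\hat\psi|-|\psi\rangle\langle\psi|\big\|_1\le\varepsilon$.
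2. The bond dimension of $\hat\psi$ is at most $\chi^{\lceil\log_2n\rceil}\le\chi\,n^{\log_2\chi}$.
3. The number of copies and the running time are at most $(nd/\varepsilon)^{C(\chi)}\log(1/\kappa)$, where $C(\chi)$ depends only on $\chi$.

The proof is in Supplementary Note 5.

**Unravelling processes with bounded memory.** Now consider a channel $\mathcal C$ with $n$ wires in total, counting inputs and outputs. Let $\rho_{\mathcal C}$ be its normalized Choi state.

**Assumption 2.** The channel is a quantum comb [2] whose interactions each have at most $\ell$ inputs and $\ell$ outputs, of dimension at most $d$. The memory between consecutive interactions has dimension at most $m$, and the Kraus rank of $\mathcal C$ is at most $r$.

Only these four bounds are known to the learner.

**Theorem 2.** For fixed $\ell,d,m,r$, there is an algorithm with the following properties under Assumption 2:

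1. With probability at least $1-\kappa$, it outputs an MPS of polynomial bond dimension on the wires and one extra site. Its marginal $\hat\rho$ on the wires satisfies $\|\hat\rho-\rho_{\mathcal C}\|_1\le\varepsilon$.
2. Its queries to $\mathcal C$ are non-adaptive.
3. The number of queries and the running time are polynomial in $n$, $1/\varepsilon$ and $\log(1/\kappa)$.

The proof is in Supplementary Note 6.

## III. Discussion

At bounded memory and bounded information loss, hiding the order of the interactions costs only a polynomial overhead in tomography. Theorem 1 covers tensor networks of bounded bond dimension on unknown graphs of bounded cutwidth, such as rings and ladders. It also covers the outputs of constant-depth one-dimensional circuits with shuffled qubit labels. For these states it answers the structure-learning question of Ref. [8], with an output of polynomial bond dimension.

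The result has several limitations. The exponent $C(\chi)$ is computable but very large, so the algorithm is not a practical proposal. The output bond dimension is polynomial rather than $\chi$. Theorem 2 controls the Choi state rather than the diamond norm, and its ordering has small memory but need not be causal. It therefore complements Ref. [1], which returns a causal order and tolerates polynomial Kraus rank under its other assumptions.

Polynomial time for arbitrary hidden trees is not settled here. Our use of several windows relies on the fact that a stretch of a line has only two boundaries.

## IV. Methods

**Measurements on copies of the state.** We use two standard primitives. They apply to $\psi$ and to unnormalized vectors obtained from it by post-selection.

The first generalizes the SWAP test. Given a constant number of copies, a Hadamard test estimates the expectation of any operator that permutes the copies, with a possibly different permutation at each site.

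The second is spectral projection. Using $O(t^2/\epsilon)$ copies of a state $\rho$, one can implement controlled $e^{-i\rho t}$ to diamond error $\epsilon$ [17]. Phase estimation then samples the eigenvalues of a reduced state, which gives estimates of its tails. At most $O(\beta^{-2})$ eigenvalues exceed $\beta^2$, so we can also locate an eigenvalue-free interval of length $\Omega(\beta^4)$ inside $[\beta^2,4\beta^2]$. Hence we can apply the projector $\Pi(\varphi,S,\beta)$ onto the Schmidt vectors of $\varphi$ on $S$ whose coefficients exceed some $\beta'\in[\beta,2\beta]$, and we can find its rank. It satisfies

$$t_r(S;\varphi)\le\beta\quad\Longrightarrow\quad\operatorname{rank}\Pi\le r\ \text{ and }\ \|(1-\Pi)\varphi\|\le\sqrt{4r+1}\,\beta.\tag{1}$$

These primitives are nested to constant depth, since only classical sets pass from one reset to the next. Any inverse-polynomial accuracy therefore has polynomial cost. Repetition makes all estimates correct with probability $1-\kappa$, and we condition on this event. Threshold tests have a slack of two: a test passes if its inequality holds with a factor of two to spare, and fails if the inequality is false.

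**Random projections and anchors.** Let $W$ be a subspace of dimension $k\ge1$ on a set of sites $G$. Let $\mathcal Q$ be a family of disjoint subsets of $G$. Put $g=\bigotimes_{D\in\mathcal Q}g_D$, where the $g_D$ are independent complex Gaussian vectors with $\mathbb E|g_D\rangle\langle g_D|=1$. The map $\langle g|$ contracts these sites and leaves the others untouched. Define

$$s_W(g):=\min_{x\in W,\ \|x\|=1}\|\langle g|x\|,\qquad\mu(W;\mathcal Q):=\big(\mathbb E\,s_W(g)^2\big)^{1/2}.$$

Thus $\mu$ is large when the sets in $\mathcal Q$ can be projected away without losing a direction of $W$. It does not decrease when $W$ is replaced by a subspace.

A measurable counterpart is

$$\nu(W;\mathcal Q):=\|\mathrm{Sym}_{\mathcal Q}\,\omega_W\|.$$

Here $\omega_W$ is the unit antisymmetric vector in $W^{\otimes k}$, and $\mathrm{Sym}_{\mathcal Q}$ projects the $k$ copies of each $D\in\mathcal Q$ onto their symmetric subspace. For $W=\{0\}$ we set $\mu=\nu=1$.

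Two lemmas, proved in Supplementary Note 3, support the reset. The first bounds the tails of arbitrarily large unions.

**Lemma 1 (unions).** There is a constant $M$ with the following property. Consider at most $n$ subspaces $W_i$ on sets $G_i$, each of dimension at most $r\le R$. Suppose that

$$\mu\Big(W_i;\Big\{G_i\setminus\bigcup_{j\in I}G_j\Big\}\Big)\gtrsim1\qquad\text{for all $i$ and all $I$ with }1\le|I|\le M.$$

Then every vector $\varphi$, possibly with additional registers, satisfies

$$t_r\Big(\bigcup_iG_i;\varphi\Big)\lesssim\max_i\|(1-\Pi_{W_i})\varphi\|.$$

The second shows that keeping a few sites is enough to make $\mu$ large.

**Lemma 2 (anchors).** There is a constant $M_0$ with the following property. Let $W$ be a subspace on $G$ of dimension at most $R$. Suppose its support on $G\cap I$ has dimension at most $R^2$ for every interval $I$. Then some $X\subseteq G$ with $|X|\le M_0$ satisfies $\mu(W;\mathcal Q)\gtrsim1$ for every family $\mathcal Q$ of at most four disjoint subsets of $G\setminus X$.

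**The reset procedure.** The procedure builds filters $A_u$ and $B_v$, which act inside and outside the unknown interval when $u$ and $v$ lie on those sides. Each $A_u$ leaves a small residue of $\psi$. If $v$ is outside, $B_v$ removes almost all of that residue. A pair that fails this test therefore yields an implication: if $u$ is in the interval, so is $v$.

A *label* consists of:

- sets $X,Y$ of size at most $M_0$;
- an integer $1\le k\le R$ and numbers $h_0,\dots,h_k\in\{\delta,2\delta,4\delta,\dots\}\cap(0,2]$;
- sites $p_1,\dots,p_{R^2}$, called pivots.

For a given label, a set $T$ is *$\Lambda$-tight* if it contains $X$, avoids $Y$, and has $t_l(T)\le\Lambda h_l$ for $0\le l\le k$. The parameters $\Lambda_*\lesssim1$, $\gamma\gtrsim1$ and $\beta\gtrsim\delta$ below are fixed in Supplementary Note 4.

> **Function $\mathrm{Reset}_\delta(\mathcal L)$.** Output the trivial chain. Then, for each label:
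>
> 1. For each ordered pair of sites $(u,v)$, search all chains in $\mathcal L$ for sets containing $X\cup\{u\}$ and avoiding $Y\cup\{v\}$. If one passes the test for $n^3$-tightness, record it as $T_{uv}$.
> 2. Set $G_u=\bigcap_vT_{uv}$ and $H_v=\bigcap_uT_{uv}^c$, intersecting over the recorded sets. If there are none, leave the set undefined. Skip the label if some $G_{p_i}$ is undefined.
> 3. With $\eta=\Lambda_*h_k$, define
> $$A_u=1-\Pi(\psi,G_u,\eta),\qquad\Psi=\sum_i|i\rangle\otimes A_{p_i}\psi,\qquad B_v=1-\Pi(\Psi,H_v,\beta).$$
> 4. Let $E_v$ be the kernel of $B_v$ on $H_v$. Call $v$ *good* if $H_v$ is defined, $\dim E_v\le R$, and $\nu(E_v;\{D\})\ge\gamma$ for every $D=H_v\setminus\bigcup_{w\in I}H_w$ with $1\le|I|\le M$.
> 5. Call $(u,v)$ *compatible* if $G_u$ and $H_v$ are defined and disjoint, and $\|B_vA_u\psi\|\le6\chi\beta$.
> 6. Call $T$ *closed* if $G_u$ is defined and contained in $T$ for all $u\in T$, every $v\notin T$ is good with $H_v\subseteq T^c$, and every pair $u\in T$, $v\notin T$ is compatible.
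> 7. If closed sets exist, form a maximal nested sequence of them and add $\emptyset$ and $[n]$. Output it if all its members pass the test $t_{2R}\le\delta$.

Closedness is a conjunction of constraints of the forms $u\notin T$, $v\in T$ and $u\in T\Rightarrow v\in T$. Step 7 therefore amounts to propagating the forced sites and topologically sorting the remaining strongly connected components. The resulting chain resolves every closed set.

The vector $\Psi$ is used only through its reduced state on the sites, which is prepared by choosing a random pivot. The quantity $\nu(E_v;\{D\})^2$ is a conditional probability. Take $\dim E_v$ copies of $(1-B_v)\Psi$, condition on antisymmetry on $H_v$, and test symmetry on $D$. The conditioning has probability $\Omega(\beta^{2R})$.

## Supplementary Notes

### Supplementary Note 1. Preliminaries

The tail $t_r(S;\varphi)$ is the distance from $\varphi$ to the vectors of Schmidt rank at most $r$ across $S$. It is unchanged by complementing $S$, and it does not increase under contractions on one side. We use three known facts.

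**(F1)** [18] Every matrix has at most $r$ columns such that projecting it onto their span gives Frobenius error at most $\sqrt{r+1}$ times the best rank-$r$ error.

**(F2)** [19] A nonzero, nonnegative polynomial $p$ of degree $q$ in Gaussian variables satisfies $\Pr[p\le\epsilon\,\mathbb Ep]\le Cq\,\epsilon^{1/q}$, where $C$ is universal.

**(F3)** [20] A finite family of positive semidefinite operators in a real space of dimension $q$ has at most $q$ members whose sum dominates every member. Indeed, choose from the family a basis of its span with maximal volume. By Cramer's rule, every member has coefficients in $[-1,1]$.

Let $e_k(S;\varphi)$ be the $k$-th elementary symmetric polynomial of the squared Schmidt coefficients. Let $\mathrm{Alt}_S$ be the antisymmetric projector on the copies of $S$. Then $e_k(S;\varphi)=\|\mathrm{Alt}_S\varphi^{\otimes k}\|^2$, and

$$\frac{t_l^2\,e_l}{l+1}\le e_{l+1}\le t_l^2\,e_l.\tag{2}$$

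For the first inequality, the weights outside any $l$ indices sum to at least $t_l^2$. For the second, every set of $l+1$ indices contains an index larger than $l$.

The next lemma is an approximate form of a rank inequality from Ref. [21].

**Lemma 3.** Both $t_{rs}(S\cap T)$ and $t_{rs}(S\cup T)$ are at most $t_r(S)+\sqrt{s+1}\,\big(t_r(S)+t_s(T)\big)$.

*Proof.* Let $\psi'$ be a best rank-$r$ approximation across $S$. View it as a matrix whose columns are vectors on $T$, indexed by a product basis of $T^c$. Each column has Schmidt rank at most $r$ between $S\cap T$ and $T\setminus S$. Project onto the $s$ columns given by (F1). The result has support of dimension at most $rs$ on $S\cap T$, and it lies within the stated distance of $\psi$. Taking complements gives the bound for the union. ∎

*Proof of Proposition 1.* Given chains $(L_i)$ and $(L'_j)$, list the sets $L_{i-1}\cup(L_i\cap L'_j)$ in lexicographic order and delete repetitions. The new blocks are the intersections of the old ones. Two applications of Lemma 3 bound the tails. ∎

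### Supplementary Note 2. Proof of Proposition 2

We first replace the tails by quantities determined by a few moments. Append $R$ entries equal to $\delta^2$ to the list of squared Schmidt coefficients of $\varphi$ across $T$. For this padded list and $l\le R$, let

$$f_l(T;\varphi):=(e_{l+1}/e_l)^{1/2}.$$

By Eq. (2),

$$\frac{t_l(T;\varphi)}{\sqrt{l+1}}\le f_l(T;\varphi)\le t_l(T;\varphi)+\sqrt R\,\delta.\tag{3}$$

The function $f_l$ is 1-Lipschitz in $\varphi$. To see this, let $F=e_{l+1}/e_l$, and let a superscript $(i)$ denote omission of the entry $\lambda_i=\sigma_i^2$. Newton's inequalities give

$$\frac{\partial F}{\partial\lambda_i}=\frac{(e_l^{(i)})^2-e_{l+1}^{(i)}e_{l-1}^{(i)}}{e_l^2}\in[0,1].$$

Hence $\|\nabla_\sigma\sqrt F\|^2\le\sum_i\lambda_i\,\partial_iF/F=1$, by homogeneity. The Schmidt coefficients are themselves 1-Lipschitz in Euclidean norm.

We now build families $\mathcal S_i$ of subsets of $L_i$, starting from $\mathcal S_0=\{\emptyset\}$. At stage $i$, extend each member of $\mathcal S_{i-1}$ by including or omitting the $i$-th block. Discard the choices that conflict with $X$ or $Y$.

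Put $\varphi=\Pi(\psi,L_i^c,\delta)\psi$. By Eq. (1), $\|\varphi-\psi\|=O(\delta)$, and $\varphi$ has support of dimension at most $K$ on $L_i^c$. Give each candidate $P$ the signature

$$Z(P)=\Big(\operatorname{Tr}_{L_i}\big[\pi_P\,(|\varphi\rangle\langle\varphi|)^{\otimes q}\big]\Big)_{q\le R+1,\ \pi\in S_q},$$

where $\pi_P$ permutes the copies of $P$. Signatures lie in a bounded ball of constant dimension. Their Hilbert–Schmidt inner products are expectations of permutations on $2q$ copies, so their distances can be estimated.

For each value of $|P\cap S|$, greedily retain an $\epsilon$-net of signatures, where $\epsilon$ is a small constant times $\delta^{2R+2}$. The retained sets form $\mathcal S_i$. A packing bound gives $|\mathcal S_i|\le n\,\epsilon^{-O(1)}$.

For any $Q\subseteq L_i^c$,

$$e_q(P\cup Q;\varphi)=\frac1{q!}\sum_\pi\operatorname{sgn}(\pi)\operatorname{Tr}[Z_{q,\pi}(P)\,\pi_Q].$$

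Replacing $P$ by its representative changes these numbers, and their padded versions, by $O(\epsilon)$. The padded $e_l$ is at least $\delta^{2R}$, so $f_l(P\cup Q;\varphi)$ changes by at most $\delta$. By the Lipschitz property, $f_l(P\cup Q;\psi)$ changes by $O(\delta)$.

Start with $T_0$ and make this replacement at each of the at most $n$ stages. We reach a set $T\in\mathcal S_m$ with $|T\cap S|=|T_0\cap S|$ and $f_l(T;\psi)\le f_l(T_0;\psi)+O(n\delta)$. Equation (3) completes the proof. ∎

### Supplementary Note 3. Proofs of Lemmas 1 and 2

#### a. Gaussian projections

For a family $\mathcal Q$ of $s$ sets,

$$\mathbb E\,(|g\rangle\langle g|)^{\otimes k}=(k!)^s\,\mathrm{Sym}_{\mathcal Q}.\tag{4}$$

Splitting a set of $\mathcal Q$, or adding a new disjoint set, makes the projector $\mathrm{Sym}_{\mathcal Q}$ smaller. The product of the squared singular values of $\langle g|$ on $W$ is $\Delta(g):=\|\langle g|^{\otimes k}\omega_W\|^2$. By Eq. (4), its mean is $(k!)^s\nu(W;\mathcal Q)^2$.

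**Lemma 4.** Let $\dim W=k$ and $|\mathcal Q|\le s$. There is $c_0=c_0(k,s)>0$ such that:

1. $\|\mathrm{Sym}_{\mathcal Q}\,\omega\|\ge c_0\mu^k\|\omega\|$ for all $\omega\in W^{\otimes k}$. In particular, $\nu\ge c_0\mu^k$.
2. With probability at least $0.99$, $s_W(g)\ge c_0\nu$. In particular, $\mu\ge c_0\nu/2$.

*Proof.* The first claim follows from Eq. (4), since $\mathbb E\|\langle g|^{\otimes k}\omega\|^2\ge\mathbb E\,s_W^{2k}\,\|\omega\|^2\ge\mu^{2k}\|\omega\|^2$.

For the second, (F2) gives $\Delta(g)=\Omega(\nu^2)$ with probability $0.995$. The squared singular values have expected sum $k$, so all of them are at most $200k$ with probability $0.995$. Together these events bound the smallest one from below. ∎

**Lemma 5 (monogamy).** For each constant $s$ there are constants $M_s$ and $c_s>0$ with the following property. Let $\dim W\le R$. Let $P_1,\dots,P_{M_s}$ be disjoint sets, and let $\mathcal Q_j$ partition $P_j$ into at most $s$ parts. Then $\mu(W;\mathcal Q_j)\ge c_s$ for some $j$.

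*Proof.* Let $k=\dim W\ge1$, and maximally entangle $W$ with a reference of dimension $k$. Measure $P_1,P_2,\dots$ in turn, using the POVM with elements $|g_j\rangle\langle g_j|$ weighted by the Gaussian law for $\mathcal Q_j$. Let $\rho_j$ be the normalized state of the reference after $j$ outcomes.

These states form a martingale with $\rho_0=1/k$ and $\|\rho_j\|_2\le1$. Its increments are orthogonal, so some $j$ satisfies

$$\mathbb E\|\rho_j-\rho_{j-1}\|_2^2\le1/M_s.$$

If only $P_j$ is measured, the unnormalized reference state for outcome $g$ has least eigenvalue $s_W(g)^2/k$. Let $x(g)$ be a corresponding unit eigenvector. Averaging over the earlier outcomes gives

$$\mathbb E\,\langle x(g_j)|\rho_j|x(g_j)\rangle=\mu(W;\mathcal Q_j)^2/k.$$

Given the earlier outcomes $z$, the density of $g_j$ relative to the Gaussian law is a nonnegative polynomial $p_z$ of mean one and degree at most $2s$. By (F2), there is a constant $\alpha>0$ such that $p_z<\alpha$ has Gaussian probability at most $1/(2k)$. Taking $g$ Gaussian and independent of $z$, we obtain

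$$\mathbb E\,\langle x(g_j)|\rho_{j-1}|x(g_j)\rangle=\mathbb E_z\mathbb E_g\big[p_z(g)\langle x(g)|\rho_{j-1}|x(g)\rangle\big]\ge\alpha\Big(\frac1k-\frac1{2k}\Big),$$

because $\mathbb E_z\rho_{j-1}=1/k$. Therefore $\mu^2/k\ge\alpha/(2k)-M_s^{-1/2}$. Choosing $M_s\ge(4R/\alpha)^2$ gives $\mu^2\ge\alpha/4$. ∎

#### b. Unions

**Lemma 6.** Let $W$ be a subspace on $G$, let $\mu=\mu(W;\{G\setminus G'\})>0$, and let $\epsilon=\|(1-\Pi_W)\varphi\|$. Then

$$t_r(G\cup G';\varphi)\le\epsilon+\frac{\epsilon+t_r(G';\varphi)}{\mu}.$$

*Proof.* The case $W=\{0\}$ is immediate. Otherwise put $\varphi_1=\Pi_W\varphi$, and let $\varphi_2$ be a best rank-$r$ approximation of $\varphi$ across $G'$. Since $\mathbb E\|\langle g|(\varphi_1-\varphi_2)\|^2=\|\varphi_1-\varphi_2\|^2$, some $g$ with $s_W(g)>0$ satisfies

$$\|\langle g|(\varphi_1-\varphi_2)\|\le s_W(g)\,\|\varphi_1-\varphi_2\|/\mu.$$

Let $\Theta$ be a left inverse of $\langle g|$ on $W$, of norm $1/s_W(g)$. It maps vectors on $G\cap G'$ to vectors on $G$. Then $\Theta\langle g|\varphi_1=\varphi_1$, while $\Theta\langle g|\varphi_2$ has rank at most $r$ across $G\cup G'$. The triangle inequality gives the claim. ∎

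*Proof of Lemma 1.* Take $M=M_1$ from Lemma 5. Write $G_I=\bigcup_{i\in I}G_i$ and $\epsilon=\max_i\|(1-\Pi_{W_i})\varphi\|$. For $1\le|I|\le M+1$, adding the sets one at a time with Lemma 6 gives $t_r(G_I;\varphi)\lesssim\epsilon$.

For larger $I$, split it into groups $I_0,\dots,I_M$ of nearly equal size, and put $G^{(j)}=G_{I\setminus I_j}$. Let $W$ be the span of the top $r$ Schmidt vectors of $\varphi$ on $G^{(0)}$. The sets $G^{(0)}\setminus G^{(j)}$, for $j=1,\dots,M$, are disjoint. By Lemma 5, one of them has $\mu\ge c_1$. Since $G_I=G^{(0)}\cup G^{(j)}$, Lemma 6 yields

$$t_r(G_I;\varphi)\le(1+2/c_1)\max_j t_r(G^{(j)};\varphi).$$

Each $I\setminus I_j$ has size at most $\big(1-\frac1{2M+2}\big)|I|$. The recursion thus has depth $O(\log n)$ and loses a constant factor at each level. The total loss is polynomial. ∎

#### c. Anchors

*Proof of Lemma 2.* Let $k=\dim W\ge1$. We first choose, for each interval, one partition that controls all the others.

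For an interval $I$, let $E_I$ be the support of $W$ on $G\cap I$. For a partition $\mathcal Q$ of $G\cap I$, let $\Gamma_I(\mathcal Q)$ be the compression of $\mathrm{Sym}_{\mathcal Q}$ to $E_I^{\otimes k}$. These operators lie in a real space of dimension at most $q:=R^{4R}$.

Apply (F3) to the operators $(\Gamma_I(\mathcal Q)+\epsilon)^{-1}$, where $\mathcal Q$ ranges over partitions with at most five parts. Let $\mathcal Q_I$ be the common refinement of the selected partitions. It has at most $s:=5^q$ parts. Refinement decreases $\Gamma_I$, so

$$(\Gamma_I(\mathcal Q)+\epsilon)^{-1}\le q\,(\Gamma_I(\mathcal Q_I)+\epsilon)^{-1}.$$

There are finitely many partitions, so one choice of $\mathcal Q_I$ works along a sequence $\epsilon\to0$. Inverting and taking the limit gives

$$\Gamma_I(\mathcal Q)\ge\Gamma_I(\mathcal Q_I)/q\qquad\text{whenever }|\mathcal Q|\le5.\tag{5}$$

Next we maintain a partition of $[n]$ into *active* and *retired* intervals. Initially $[n]$ is active. Let $\mathcal P$ be the union of the families $\mathcal Q_I$ over the retired intervals.

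Suppose that at least $M_s$ intervals are active. For an active $I$, Eq. (4) gives

$$\nu(W;\mathcal P\cup\mathcal Q_I)^2=(k!)^{-|\mathcal P|}\,\mathbb E\big[\Delta(g)\,\nu(\langle g|W;\mathcal Q_I)^2\big],$$

where $g$ is Gaussian for $\mathcal P$. Whenever $\Delta(g)>0$, the space $\langle g|W$ has dimension $k$. Lemmas 4 and 5 then show that the sum of $\nu(\langle g|W;\mathcal Q_I)^2$ over any $M_s$ active intervals is $\Omega(1)$. Consequently, one of these intervals can be retired while $\nu(W;\mathcal P)$ decreases by at most a constant factor.

In each round, halve every active interval that has more than one site. Then retire intervals in this way until fewer than $M_s$ remain active. After $\lceil\log_2n\rceil$ rounds, all active intervals are single sites. Let $X$ consist of those that belong to $G$, and set $M_0=M_s$. The number $N$ of retired intervals is $O(\log n)$, so $\nu(W;\mathcal P)\gtrsim1$.

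Finally, let $\mathcal Q$ consist of at most four disjoint subsets of $G\setminus X$. For each retired $I$, it induces a partition $\mathcal Q|_I$ of $G\cap I$ into at most five parts. By refinement and Eq. (5),

$$\nu(W;\mathcal Q)^2\ge\Big\langle\omega_W\Big|\bigotimes_{I\text{ retired}}\Gamma_I(\mathcal Q|_I)\Big|\omega_W\Big\rangle\ge q^{-N}\nu(W;\mathcal P)^2\gtrsim1.$$

Lemma 4 converts this into the required bound on $\mu$. ∎

### Supplementary Note 4. Proof of Proposition 3

Each label produces at most one chain, and step 7 checks its tails. This gives the claims about the size and quality of the output. Every step takes polynomial time. It remains to show that some label preserves the interval $U=(a,b]$.

The trivial chain handles $U=\emptyset$ and $U=[n]$, so we exclude these cases. All exponents hidden by $\lesssim$ in this note are independent of $c$, which is chosen last.

#### a. The correct label

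Put $O_-=(0,a]$ and $O_+=(b,n]$. Let $W_{\rm in}$, $W_-$ and $W_+$ be the full supports of $\psi$ on $U$, $O_-$ and $O_+$. Both $W_{\rm in}$ and $W_{\rm out}:=W_-\otimes W_+$ satisfy the hypothesis of Lemma 2. Let $X\subseteq U$ and $Y\subseteq U^c$ be their anchors.

For $0\le l\le R$, let $h_l$ be the least member of $\{\delta,2\delta,4\delta,\dots\}$ that is at least $t_l(U)$. For a given $k$, write $W_T$ for the span of the top $k$ Schmidt vectors of $\psi$ on $T$.

**Lemma 7.** For every $\Lambda\lesssim1$ there is a constant $C'>0$ with the following property. Suppose that $h_k\le n^{-C'}h_{k-1}$ and that $T$ is $\Lambda$-tight. Then $\mu(W_T;\mathcal D)\gtrsim1$ for every family $\mathcal D$ of at most two disjoint subsets of $T\setminus X$. The same holds for $W_{T^c}$ and subsets of $T^c\setminus Y$.

*Proof.* Add to $\mathcal D$ the remainder of $T\setminus X$ and the set $T^c\setminus Y$. This gives a partition $\mathcal Q$ of $[n]\setminus(X\cup Y)$ into at most four parts. Let $\mathcal Q'$ be its refinement by $U$.

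Permutations act trivially on symmetrized parts, so

$$\mathrm{Sym}_{\mathcal Q}\mathrm{Alt}_T=\mathrm{Sym}_{\mathcal Q}\mathrm{Alt}_X,\qquad\mathrm{Sym}_{\mathcal Q'}\mathrm{Alt}_X=\mathrm{Sym}_{\mathcal Q'}\mathrm{Alt}_U.$$

The vector $\mathrm{Alt}_U\psi^{\otimes k}$ lies in $W_{\rm in}^{\otimes k}\otimes W_{\rm out}^{\otimes k}$. Lemmas 2 and 4 therefore give

$$\|\mathrm{Sym}_{\mathcal D}\mathrm{Alt}_T\psi^{\otimes k}\|^2\ge\|\mathrm{Sym}_{\mathcal Q'}\mathrm{Alt}_U\psi^{\otimes k}\|^2\gtrsim e_k(U;\psi)\gtrsim\prod_{l<k}h_l^2.$$

The last step uses Eq. (2), together with $t_l(U)>h_l/2$ for $l<k$. That inequality holds because $h_l>\delta$.

Now expand $\mathrm{Alt}_T\psi^{\otimes k}$ over the $k$-element sets of Schmidt vectors. The terms are orthogonal on $T^c$. The top term has weight $(\sigma_1\cdots\sigma_k)^2$, and the others have total weight at most $t_k(T)^2e_{k-1}(T;\psi)$. By tightness and Eq. (2),

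$$\|\mathrm{Sym}_{\mathcal D}\mathrm{Alt}_T\psi^{\otimes k}\|^2\le\Lambda^{2k}\Big(\prod_{l<k}h_l^2\Big)\Big(\nu(W_T;\mathcal D)^2+\frac{h_k^2}{h_{k-1}^2}\Big).$$

For large $C'$, the two bounds imply $\nu\gtrsim1$, and Lemma 4 gives $\mu\gtrsim1$. The argument for $T^c$ is symmetric. ∎

Suppose for the moment that the ratio $h_k/h_{k-1}$ is small enough for Lemma 7 with $\Lambda=n^3$. All recorded sets contain $X$ and avoid $Y$. Lemma 1 then applies to their top $l$ Schmidt spaces, for each $l\le k$, and also to those of their complements. Hence there is $\Lambda_*\ge n^3$, with $\Lambda_*\lesssim1$, such that

$$\text{every defined }G_u\text{ and every defined }H_v^c\text{ is }\Lambda_*\text{-tight}.\tag{6}$$

Fix this $\Lambda_*$, and take $C'$ large enough for Lemma 7 with both $n^3$ and $\Lambda_*$. Let $k\le R$ be the largest index with $h_k\le n^{-C'}h_{k-1}$. It exists for $c>RC'$, because $h_0\ge1$ and $h_R=\delta\le n^{-c}$. Maximality gives $h_k\le n^{RC'}\delta$, so $\eta\lesssim\delta$. By Eqs. (1) and (6), the kernel of $A_u$ is contained in $W_{G_u}$, and $\|A_u\psi\|=O(\eta)$.

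Since the input resolves $U$, Proposition 2 guarantees that $T_{uv}$ is recorded for every $u\in U$ and $v\notin U$. Thus

$$u\in G_u\subseteq U\quad(u\in U),\qquad v\in H_v\subseteq U^c\quad(v\notin U).\tag{7}$$

For $u\in U$, let $\rho_u$ be the unnormalized reduced state of $A_u\psi$ on $U^c$. It is supported on $W_{\rm out}$, which has dimension at most $R$. By (F3), we can choose pivots in $U$, with repetitions if necessary, such that

$$\rho_u\le\sum_{i=1}^{R^2}\rho_{p_i}\qquad\text{for all }u\in U.\tag{8}$$

This completes the label.

#### b. The gain in accuracy

The next lemma is the only place where the window condition is used.

**Lemma 8.** There is $\gamma_0\gtrsim1$ with the following property. For every $v\notin U$ and $D\subseteq H_v\setminus Y$, some subspace $V$ on $H_v$ satisfies

$$\dim V\le R,\qquad\mu(V;\{D\})\ge\gamma_0,\qquad\|(1-\Pi_V)\Psi\|\lesssim n^{-c}\delta.$$

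*Proof.* The set $T=H_v^c$ contains $U$ and is $\Lambda_*$-tight. Put $J_\pm=T\cap O_\pm$. These sets avoid both $X$ and $Y$. Let $g=g_-\otimes g_+$ be Gaussian on $J_-$ and $J_+$. By Lemmas 2, 4 and 7 and Markov's inequality, each of the following holds with probability at least $0.9$:

1. $s_{W_T}(g)\gtrsim1$.
2. $\|\langle g|(1-\Pi_{W_T})\psi\|\le10\eta$.
3. The map $\langle g|$ has norm at most $10\chi$ on $W_{\rm out}$.
4. $\mathbb E_{g_D}\,s_{W_{\rm out}}(g\otimes g_D)^2\gtrsim1$.

Fix a $g$ satisfying all four. Define $V_\pm=\langle g_\pm|W_\pm$ and $V=V_-\otimes V_+$. Then $\dim V\le R$, and properties 3 and 4 give the bound on $\mu$.

Let $\Theta$ be a left inverse of $\langle g|$ on $W_T$ of least norm. It maps vectors on $U$ to vectors on $T$, so $\Theta\langle g|\psi$ is supported in $V$ on $H_v$. Properties 1 and 2 give $\|\psi-\Theta\langle g|\psi\|\lesssim\eta$. It follows that

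$$\|(1-\Pi_{V_\pm})\psi\|\lesssim\eta.\tag{9}$$

Let $\Pi_\pm$ project onto the Schmidt vectors of $\psi$ on $O_\pm$ with coefficients at least $\theta:=n^c\delta$. The operator $1-\Pi_{V_\pm}$ acts within $O_\pm$. Expanding Eq. (9) in that Schmidt basis gives the operator-norm bound $\|(1-\Pi_{V_\pm})\Pi_\pm\|\lesssim\eta/\theta$. Hence

$$\|(1-\Pi_V)\Pi_-\Pi_+\|\lesssim\eta/\theta.$$

The window condition gives $\|(1-\Pi_-\Pi_+)\psi\|\le2\sqrt\chi\,n^{-c}\delta$. Each $A_{p_i}$ acts within $U$, so it commutes with $\Pi_\pm$. Since $\|\Psi\|=O(\eta)$ and $\eta\lesssim\delta$,

$$\|(1-\Pi_V)\Psi\|\lesssim\frac{\eta^2}{\theta}+n^{-c}\delta\lesssim n^{-c}\delta.\qquad∎$$

Using Lemma 4, we now fix $\gamma\gtrsim1$ so that $\mu(E;\{D\})\ge\gamma_0/2$ implies $\nu(E;\{D\})\ge2\gamma$ whenever $\dim E\le R$.

#### c. Closed sets have small tails

Let $T$ be closed, nonempty and different from $[n]$. Then

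$$T=\bigcup_{u\in T}G_u,\qquad T^c=\bigcup_{v\notin T}H_v.$$

Put $\Xi=\sum_{u\in T}|u\rangle\otimes A_u\psi$. Compatibility gives $\|B_v\Xi\|\le6\chi\sqrt n\,\beta$ for all $v\notin T$. These sites are good, so Lemmas 4 and 1 apply to the spaces $E_v$ and give $t_R(T^c;\Xi)\lesssim\beta$. There is therefore a projector $\Pi$ on $T^c$, of rank at most $R$, such that

$$\|A_u(1-\Pi)\psi\|\lesssim\beta\qquad\text{for all }u\in T.$$

Every $G_u$ contains $X$. By Lemma 7, the kernels of the $A_u$ satisfy the hypothesis of Lemma 1. Applying that lemma to $(1-\Pi)\psi$ gives $t_R(T;(1-\Pi)\psi)\lesssim\beta$. The vector $\Pi\psi$ has rank at most $R$ across $T$, so

$$t_{2R}(T)\lesssim\beta.$$

The hidden exponent does not depend on $\beta$. Fix $\beta=n^{-C''}\delta$, with $C''$ large enough that $t_{2R}(T)\le\delta/2$. Every closed set then passes the test in step 7.

#### d. The interval is closed

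Choose $c$ large enough that Lemma 8 gives $\|(1-\Pi_V)\Psi\|\le\gamma_0\beta/4$. Let $v\notin U$. Then $t_R(H_v;\Psi)\le\beta$, and Eq. (1) yields

$$\dim E_v\le R,\qquad\|B_v\Psi\|\le3\chi\beta.$$

Together with Eq. (8), this shows that $\|B_vA_u\psi\|\le3\chi\beta$ for every $u\in U$. All such pairs are therefore compatible.

Each set $D$ tested in step 4 avoids $Y$, because every $H_w$ contains $Y$. Let $V$ be the space that Lemma 8 supplies for this $D$. The Schmidt coefficients of $\Psi$ on $E_v$ exceed $\beta$, so $\|(1-\Pi_V)\Pi_{E_v}\|_2\le\gamma_0/4$. If $E_v\ne\{0\}$, then for every $g$ on $D$,

$$s_{E_v}(g)\ge\tfrac34\,s_V(g)-\|\langle g|(1-\Pi_V)\Pi_{E_v}\|_2.$$

Taking root mean squares gives $\mu(E_v;\{D\})\ge\gamma_0/2$, so $v$ is good.

With Eq. (7), this proves that $U$ is closed. The chain produced by the correct label is output, and it resolves $U$. ∎

### Supplementary Note 5. Proof of Theorem 1

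#### a. All intervals are resolved

Put $K_{\chi+2}=2R$ and $K_j=K_{j+1}^9$, so that $K_1=K$. By Propositions 1 and 3 and downward induction, $\mathcal L_j$ consists of $(K_j,n\delta_j)$-chains. Since $n\delta_{j+1}\le\delta_j$, every call to $\mathrm{Reset}_{\delta_j}$ receives $(K,n\delta_j)$-chains, as required.

The length of $\mathcal G$ is bounded independently of its previous value. There are only $\chi+1$ values of $j$, so all lists have polynomial length.

The windows $(n^{-c}\delta_j,n^c\delta_j)$ are disjoint. Define the *level* of a cut as the least $j$ whose window contains none of its Schmidt coefficients. Every level is at most $\chi+1$. We claim that $\mathcal L_j$ resolves every interval whose interior cuts all have level at least $j$.

For $j=\chi+2$, such an interval has at most one site, and the claim holds. For the inductive step, let $a_1<\dots<a_p$ be the interior cuts of $(a,b]$ that have level exactly $j$. If $p=0$, then $\mathcal L_{j+1}$ resolves the interval, and so does $\mathcal L_j$.

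Otherwise, $\mathcal L_{j+1}$ resolves each of

$$(a,a_1],\quad(a_1,a_2],\quad\dots,\quad(a_p,b].$$

Every cut $a_i$ satisfies the window condition for $\delta_j$. By Proposition 3, after $i$ iterations the list $\mathcal G$ resolves $(a_1,a_{\min(i+1,p)}]$. After $n$ iterations it resolves $(a_1,a_p]$, and the final merge resolves $(a,b]$. This proves the claim. In particular, $\mathcal L_1$ resolves every interval.

#### b. The ordering

For every set $S$, some true prefix contains exactly $\lfloor|S|/2\rfloor$ of its sites. This prefix is resolved and has $t_\chi=0$. By Proposition 2, the search in step 4 of Algorithm 1 succeeds.

Consider a prefix of the output order within $S$. If it ends in the first half, it agrees on $S$ with $T\cap F$, where $F$ describes a prefix of that half. If it ends in the second half, it agrees on $S$ with $T\cup F$, where $F$ describes a prefix of the second half. Every output prefix is therefore obtained from $\emptyset$ or $[n]$ by at most $\lceil\log_2n\rceil$ unions or intersections with sets found in step 4.

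Apply Lemma 3 with $s=\chi$ at each operation. The rank is multiplied by $\chi$, and the error bound by a constant. Thus every output prefix satisfies

$$t_D\lesssim\delta_1,\qquad D:=\chi^{\lceil\log_2n\rceil}.$$

Choose the constant $C\ge c$ in step 1 so that these tails are at most $\epsilon:=\varepsilon/(4\sqrt n)$. Any padding sites can now be deleted without changing the tails.

#### c. Tomography

We use the sequential method of Ref. [3], with truncation. Number the sites in the output order, and start from the trivial isometry $V_0=1$. Suppose $V_{i-1}$ embeds a space of dimension at most $D$ into the first $i-1$ sites. Compress the reduced state of the first $i$ sites by $V_{i-1}\otimes1$. The result is a subnormalized matrix of dimension at most $Dd$, which we estimate to trace error $\epsilon^2$.

Define $V_i$ by restricting $V_{i-1}\otimes1$ to the top $D$ eigenvectors of the estimate. For $i=n$ the true matrix has rank one, and we keep a single eigenvector. Each $V_i$ is a sequential circuit of polynomial size.

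The projectors $V_iV_i^\dagger\otimes1$ are nested, and compression does not increase tails. Each step therefore discards squared norm at most $3\epsilon^2$. The final vector $\hat\psi$ is an MPS of bond dimension at most $D$, with

$$|\langle\hat\psi|\psi\rangle|^2\ge1-3n\epsilon^2.$$

Its trace-norm error is at most $2\sqrt{3n}\,\epsilon\le\varepsilon$.

Every $\delta_j$ equals $\varepsilon n^{-O(1)}$. The whole algorithm thus makes polynomially many estimates to inverse-polynomial accuracy, which gives the stated complexity. ∎

### Supplementary Note 6. Proof of Theorem 2

Order the wires by the interaction to which they belong. At a boundary between two interactions, the Choi operator is a sum of at most $m^2$ tensor products, one for each matrix unit of the memory. For a product basis vector $x$, the column $\rho_{\mathcal C}|x\rangle$ therefore has Schmidt rank at most $m^2$ across that boundary.

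At most $r$ such columns span the support of $\rho_{\mathcal C}$. Hence the marginal on the wires before the boundary has rank at most $rm^2$. Every other prefix differs from such a boundary by at most $\ell$ wires. Place an $r$-dimensional purifying site last. Every purification of $\rho_{\mathcal C}$ then satisfies Assumption 1 with

$$\chi=r\,m^2d^{\ell}.$$

One query to $\mathcal C$ prepares one copy of $\rho_{\mathcal C}$. We apply the random purification channel [22]. For any state $\rho$ of rank at most $r$ in dimension $D'$, it maps $\rho^{\otimes N}$ to $\mathbb E\,(|\psi\rangle\langle\psi|)^{\otimes N}$, where $\psi$ is a uniformly random purification with an $r$-dimensional environment. It can be implemented to diamond error $\kappa/2$ in time $\mathrm{poly}(N,\log D',\log(1/\kappa))$.

Take $N$ to be the number of copies that Theorem 1 requires for failure probability $\kappa/2$, and run Algorithm 1 on the output. Theorem 1 applies to each purification in the mixture. Tracing out the extra site does not increase the trace distance, which proves the theorem. ∎
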